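\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{algorithm, algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\w}{\text{Wealth}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\bigo}[1]{\mathcal{O}\br{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algname}{\textsc{Pool}}
\DeclareMathOperator{\dist}{dist}

\crefname{equation}{Eq.}{Eqs.}

\title{The Communication Cost of Decentralized Parameter-Free Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the smallest network regret that a deterministic parameter-free protocol can achieve with a given number of messages.
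The result holds on every connected graph, for convex and for linear losses.
Its lower bounds allow messages of any size, sent at times that depend on the data.
It shows that removing the learning rate has an inherent communication cost.
On linear losses, $N$ tuned agents reach the optimal regret over $T$ rounds with no messages, while parameter-free agents need $\Theta(N\sqrt{T\ln T})$ messages to reach theirs.
On convex losses, the optimal parameter-free rate needs $\Theta(NT)$ messages, and sublinear regret is possible exactly when the budget is $\omega(N\ln T)$.
The upper bounds come from one reduction, which makes a tuned decentralized method parameter-free by occasionally rescaling it to the wealth of the network.
For local regret under uneven load, the reduction needs only logarithmically many exchanges in $T$, and we show that doing without them can cost a polynomial factor in $N$.
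\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} Online Convex Optimization (OCO), a learner chooses a point $x_t$ of a real Hilbert space $\Hil\ne\{0\}$, pays a convex $1$-Lipschitz loss $l_t(x_t)$, and observes a subgradient at $x_t$.
Its \textbf{regret} against a comparator $u\in\Hil$ is
\begin{equation*}
R_T(u):=\sum_{t=1}^T \br{l_t(x_t)-l_t(u)}.
\end{equation*}

\subsubsection*{Learning without a learning rate}
Online Gradient Descent (OGD) has regret at most $U\sqrt T$ against $\norm u\le U$, provided that its learning rate is tuned to $U$.
\textbf{Parameter-free algorithms}~\cite{streeter,mcmahan,orabona} guarantee $R_T(0)\le\epsilon$ for a chosen endowment $\epsilon>0$.
Their regret is $\epsilon+\mathcal O(U\sqrt{T\Lambda})$ for all $U$ at once, where
\begin{equation}\label{eq:Lambda}
\Lambda:=\ln\br{e+UT/\epsilon}.
\end{equation}
For a single learner, the factor $\sqrt\Lambda$ is the whole price of not tuning.

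\subsubsection*{The decentralized setting}
Now let $N\ge2$ agents occupy the nodes of a connected graph $\mathcal G$.
Agent $n$ chooses $x_{n,t}$ and observes a subgradient $g_{n,t}$ of its own $1$-Lipschitz loss $l_{n,t}$ at that point.
With $l_t=\frac1N\sum_n l_{n,t}$, the \textbf{network regret} and the \textbf{local regret} are
\begin{align*}
R_T^{\text{net}}(u)&:=\frac1N\sum_{t=1}^T\sum_{n=1}^N\br{l_t(x_{n,t})-l_t(u)},\\
R_T^{\text{local}}(u)&:=\frac1N\sum_{t=1}^T\sum_{n=1}^N\br{l_{n,t}(x_{n,t})-l_{n,t}(u)}.
\end{align*}
Ortega and Jafarkhani~\cite{deco} gave the first parameter-free bounds on the network regret.
Their algorithm, DECO, combines coin-betting with gossip.
Its local regret is optimal even without communication.
Its network regret bound uses $\Theta(t)$ gossip steps in round $t$, hence $\Omega(NT^2)$ messages, and they conjecture that a constant number of steps per round suffices.
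Tuned decentralized OGD (DOGD) uses one step per round.
This raises a question about all algorithms: \emph{does parameter-freeness itself require communication, and how much?}

\subsubsection*{The challenge of limited communication}
For tuned methods on bounded domains, communicating $K$ times gives regret of order $T/\sqrt K$.
The method is mini-batching, as in~\cite{dekel}.
Lower bounds for the regret of a single agent, and the dependence on the graph, are studied in~\cite{wan22,wan24,yang}.
On the parameter-free side, van der Hoeven et al.~\cite{hoeven} limit the number of bits per round when one agent is active at a time, and Qiu et al.~\cite{qiu} treat delayed feedback.
The reduction of Cutkosky and Orabona~\cite{cutkosky} removes the tuning from any bounded method, but it needs the gain of that method after every round.
We know of no earlier result that determines how many messages parameter-free learning needs, or that separates it from tuned learning in this respect.

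\subsubsection*{Contributions}
We prove the following.
\begin{itemize}
\item We give a reduction that makes a tuned decentralized method parameter-free using any prescribed number of network-wide averages (\Cref{thm:reduction}).
\item We determine the minimax trade-off between messages and parameter-free network regret, for convex and for linear losses (\Cref{thm:main}).
This is our main result, and it shows that the reduction is optimal.
\item For local regret under uneven load, we give a version of the reduction that needs exponentially fewer averages (\Cref{thm:local-upper}), and a lower bound that matches it up to logarithmic factors (\Cref{thm:local-lower}).
\end{itemize}

\Cref{sec:algorithm} describes the algorithm and summarizes the results.
\Cref{sec:preliminaries} fixes the model and collects tools.
The theorems and their proofs are in \Cref{sec:analysis}.
\Cref{sec:operational} discusses implementation, and \Cref{sec:conclusion} states what remains open.

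\section{The pooled betting algorithm}\label{sec:algorithm}
We call $c_{n,t}:=-g_{n,t}$ the \emph{coin} of agent $n$.
A bar denotes an average over agents, and $S_t:=\sum_{s\le t}\bar c_s$.
A \textbf{pooling} is an exchange in which all agents learn an exact network-wide average.
It takes $2(N-1)$ messages on a spanning tree.

\subsection{High-level idea: tuned betting and occasional pooling}
A method tuned for radius $r$ is a bet with a known maximal loss, proportional to $r$.
The agents can therefore choose $r$ so as to risk a fixed fraction of their common wealth.
If the coins drift in some direction, the bet wins, and the agents restart with a larger radius.
This is the reward-doubling idea of Streeter and McMahan~\cite{streeter}.

In a network, no agent sees the drift, because its own coins may be cancelled by those of others.
Winnings can be reinvested only after a pooling.
Between poolings, the wealth grows only polynomially in the drift, whereas a centralized gambler makes it grow exponentially.
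Our lower bound shows that every protocol has this limitation.

\subsection{Algorithm description}
The input is a method $\mathcal A(r,m)$ with regret at most $r\gamma\sqrt m$ over $m$ rounds against the ball of radius $r$; see \Cref{def:tuned}.
Time is cut into at most $K$ \emph{blocks}, which are grouped into \emph{epochs}.
Later epochs have shorter horizons, so that $\Lambda$ need not be known.
\Cref{alg:pool} has two variants.
\begin{itemize}
\item \textbf{\algname-i} only restarts and rescales $\mathcal A$.
It applies to both notions of regret.
\item \textbf{\algname-ii} is for local regret.
Each agent adds a small side bet on its own coins, using the potential $F$ and the betting function $h$ of \Cref{sec:side}.
\end{itemize}

\begin{algorithm}[t]
\caption{Pooled betting (\algname), variants (i) and (ii)}\label{alg:pool}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mathcal A$, $\gamma$, $\epsilon$, and integers $1\le K\le T$.
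\STATE Set the block length $b=\lceil T/K\rceil$, and $w_0=\epsilon$.
\FOR{epochs $i=1,2,\dots$, until round $T$}
\STATE Set $P_i=\lceil 4K/i\rceil$, $B_i=\gamma\sqrt{bP_i}$, $r_i=w_{i-1}/(4B_i)$.
\STATE Start a new copy of $\mathcal A(r_i,bP_i)$.
\REPEAT
\STATE Play the decisions of $\mathcal A$ for one block.
\STATE (ii) In each round, agent $n$ adds $\frac{w_{i-1}}{4NP_i}h(\Delta_n,\tau_n)$ to its decision. Here $\Delta_n$ and $\tau_n$ are the sums of $c_{n,t}/N$ and $\norm{c_{n,t}}/N$ so far in the block.
\STATE Pool $S^{(i)}$, the sum of $\bar c_t$ so far in the epoch.
\STATE (ii) Also pool $H_i=\frac1N\sum_nF(\Delta_n,\tau_n)$.
\UNTIL{$\norm{S^{(i)}}\ge6B_i$, or $P_i$ blocks have passed, or $t=T$}
\STATE Set $y_i=\frac{\norm{S^{(i)}}}{2B_i}+\frac{H_i}{2P_i}$, with $H_i=0$ in variant (i).
\STATE Set $w_i=w_{i-1}(1+y_i)/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Summary of main results}
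In this summary, $\epsilon$ and $U\ge240\epsilon$ are fixed, so that $\Lambda\sim\ln T$.

\subsubsection{Convex losses}
With $NK$ messages, $K\le T$, the best parameter-free network regret has order $UT\min\{1,\sqrt{\Lambda/K}\}$.
Sublinear regret is thus possible if and only if $K/\ln T\to\infty$, whereas $K\to\infty$ suffices for a tuned method.
The centralized rate requires $\Omega(1)$ messages per agent and round.

\subsubsection{Linear losses}
In the coin-betting game itself, the separation is much larger.
Tuned agents have network regret $U\sqrt T$ without communicating.
Parameter-free agents with $NT^a$ messages, $0\le a<1/2$, have minimax regret $\Theta(UT^{1-a})$.
They reach the centralized rate if and only if they may send $\Omega(N\sqrt{T\ln T})$ messages.

\subsubsection{Local regret under uneven load}
If the subgradients are bounded only on average over the agents, about $\Lambda N/\gamma^2$ poolings remove the tuning from $\mathcal A$.
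There are networks where no fixed schedule can use fewer, up to factors logarithmic in $N$.

\section{Preliminaries for the analysis}\label{sec:preliminaries}
All implied constants are absolute, and $\asymp$ denotes equality up to such constants.

\subsection{Protocols and wealth}
\begin{definition}[Protocol]\label{def:protocol}
After each round, the agents take part in any finite number of communication steps.
In each step, an agent may send messages of arbitrary content to any of its neighbors.
Each message has one sender and one recipient.
The \emph{view} of an agent consists of the time, its own past subgradients, and the messages it has received, with their senders and arrival times.
A \textbf{protocol} specifies, for every agent and every conceivable view, what the agent plays and what it sends.
Its \textbf{cost} is the largest total number of messages over all loss sequences in the class under consideration.
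It is \textbf{$\epsilon$-safe} if $R_T(0)\le\epsilon$ on all such sequences.
\end{definition}
This covers gossip with any schedule, relaying, event-triggered rules, and the use of silence as a signal.
Every parameter-free guarantee implies safety, with $\epsilon$ equal to the value of the bound at $u=0$.
Safety is the only property of such guarantees that our lower bounds use.

For linear losses $l_{n,t}(x)=-\ip{c_{n,t}}{x}$, define
\begin{equation*}
\w_t:=\epsilon+\sum_{s\le t}\ip{\bar c_s}{\bar x_s}.
\end{equation*}
Then
\begin{equation}\label{eq:duality}
R_T^{\text{net}}(u)=\ip{S_T}{u}-\w_T+\epsilon.
\end{equation}
Any history can be continued with zero losses, so a safe protocol has $\w_t\ge0$ at all times.

\subsection{Tuned methods}
\begin{definition}[Tuned method]\label{def:tuned}
Fix a notion of regret and a class of losses.
A family of algorithms $\mathcal A(r,m)$, which can be started afresh at any block, is \textbf{$\gamma$-tuned} if, for all losses, all $t\le m$ and all $u\in\Hil$,
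\begin{equation}\label{eq:tuned}
R_t(u)\le\ip{S_t}{u}-r\norm{S_t}+r\gamma\sqrt m .
\end{equation}
\end{definition}
For linear losses, this says exactly that $R_t(u)\le r\gamma\sqrt m$ whenever $\norm u\le r$.
For convex losses, it holds whenever that bound is proved for the linearized regret plus a disagreement term independent of $u$, which is the usual form of analysis.

A sufficient condition for \eqref{eq:tuned} is that, with $\eta=r/(\gamma\sqrt m)$,
\begin{equation}\label{eq:quadratic}
R_t(u)\le\ip{S_t}{u}-\tfrac\eta2\norm{S_t}^2+\tfrac\eta2\gamma^2m,
\end{equation}
because $\frac\eta2\norm{S_t}^2\ge r\norm{S_t}-\frac{r^2}{2\eta}$.

\begin{lemma}[Two tuned methods]\label{lemma:examples}
For the network regret:
\begin{enumerate}[(a)]
\item Isolated OGD, $x_{n,t}=\eta\sum_{s<t}c_{n,s}$, sends no messages and is $1$-tuned on linear losses.
\item Blocked OGD, in which all agents play $\eta S_{t'}$ for the latest pooling time $t'$, is $\sqrt b$-tuned on convex losses if poolings are $b$ rounds apart.
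\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\bar x_t=\eta S_{t-1}$, and \eqref{eq:quadratic} follows from
\begin{equation*}
2\sum_{s\le t}\ip{\bar c_s}{S_{s-1}}=\norm{S_t}^2-\sum_{s\le t}\norm{\bar c_s}^2.
\end{equation*}
In (b), all agents play the same point $x_s$, so the regret is at most $\sum_s\ip{\bar c_s}{u-x_s}$.
Apply the same identity to the block sums, whose squared norms add up to at most $bm$.
\end{proof}

\subsection{The centralized lower bound}
In all lower bounds, the losses depend on one coordinate only, so we may take $\Hil=\mathbb R$.
We write $R^*$ for the supremum of the regret of the protocol at hand, over all losses and all $|u|\le U$.
We assume that $T\ge16$ and $U\ge240\epsilon$, which gives
\begin{equation}\label{eq:small}
\Lambda\ge8,\qquad \epsilon e^{\Lambda/2}\le U\sqrt T/15 .
\end{equation}
The next two statements are versions of the argument of~\cite{streeter}.
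They hold however much the agents communicate.

\begin{lemma}[Random walk]\label{lemma:walk}
Let $2\le d\le p$ be even integers.
A sum of $p$ independent fair signs is at least $d$ with probability at least $\frac14e^{-2d^2/p}$.
Consequently, against a safe protocol, any history with $p$ rounds left has a continuation that increases $S$ by at least $d$ and multiplies the wealth by at most $4e^{2d^2/p}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the probability in question.
If the signs instead have mean $d/p$, the event has probability at least $1/2$, since an integer mean of a binomial law is a median~\cite{kaas}.
The Kullback-Leibler divergence of this law from the fair one is at most $p(d/p)^2$.
Data processing gives $\frac12\ln\frac1\pi-\ln2\le d^2/p$, which is the first claim.
For the second, give all agents the same fair sign in each round.
The wealth is a nonnegative martingale, so on some outcome in the event it grows by a factor of at most $1/\pi$.
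\end{proof}

\begin{corollary}\label{cor:central}
Every safe protocol has
\begin{equation*}
R^*\ge\tfrac1{16}U\min\{T,\sqrt{T\Lambda}\}\ge\tfrac1{16}U\sqrt T.
\end{equation*}
\end{corollary}
\begin{proof}
Let $D=\min\{T,\sqrt{T\Lambda}\}\ge8$.
Take $p=2\lfloor T/2\rfloor$ and an even $d\in[D/8,D/4]$.
By \eqref{eq:small}, the final wealth is at most $4\epsilon e^{\Lambda/4}\le4e^{-2}U\sqrt T/15\le UD/16$.
Now use \eqref{eq:duality} with $u=U$.
\end{proof}
The corollary also holds for local regret, since the two notions agree when all agents have the same loss.

\subsection{A betting function for side bets}\label{sec:side}
For $0<\zeta\le1/2$, let
\begin{align*}
F(\Delta,\tau)&=e^{-3\zeta^2\tau/2}\cosh(\zeta\norm\Delta),\\
h(\Delta,\tau)&=\zeta\tanh(\zeta\norm\Delta)\,F(\Delta,\tau)\,\Delta/\norm\Delta,
\end{align*}
with $h(0,\tau)=0$.
Like the betting functions of~\cite{deco}, $h$ is a betting fraction times a potential.
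The following estimate rests on an argument of Pinelis~\cite{pinelis}.

\begin{lemma}\label{lemma:cosh}
If $\norm v\le1$, then
\begin{equation*}
F(\Delta+v,\tau+\norm v)\le F(\Delta,\tau)+\ip{h(\Delta,\tau)}{v}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\varrho(s)=\zeta\norm{\Delta+sv}$ and $\chi=\cosh\varrho$, which is smooth in $s$.
Where $\varrho>0$, we have $\varrho''\ge0$ and $(\varrho')^2+\varrho\varrho''=\zeta^2\norm v^2$.
Since $\sinh\varrho\le\varrho\cosh\varrho$, it follows that
\begin{equation*}
\chi''(s)\le\zeta^2\norm v^2\chi(s)\le\zeta^2\norm v^2e^{s\zeta\norm v}\chi(0)
\end{equation*}
on $[0,1]$.
Put $z=\chi'(0)/\chi(0)\ge-1/2$.
Taylor's formula and the bound $e^x-1-x\le\frac34x^2$ on $[0,1]$ give
\begin{equation*}
\chi(1)/\chi(0)\le1+z+\tfrac34\zeta^2\norm v\le(1+z)e^{3\zeta^2\norm v/2}.
\end{equation*}
This is the claim, because $zF(\Delta,\tau)=\ip{h(\Delta,\tau)}{v}$.
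\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Wealth and regret of the reduction}
Let $I\le K$ be the number of epochs, and let $L=\sum_{i\le I}\ln(1+y_i)$.

\begin{lemma}[Wealth lower bound]\label{lemma:epochs}
Suppose that $\norm{\bar c_t}\le1$ for all $t$, and that the regret in each epoch $i$ is at most
\begin{equation}\label{eq:epoch}
\ip{S^{(i)}}{u}-(w_i-w_{i-1}).
\end{equation}
Let $\norm u\le U$.
Then $R_T(u)\le\epsilon+U\norm{S_T}$.
Moreover, either $R_T(u)\le\epsilon$, or
\begin{equation}\label{eq:few}
L\le6\Lambda,\qquad I\le8\Lambda,\qquad\sum_{i\le I}B_i\le18\gamma\sqrt{T\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Summing \eqref{eq:epoch} gives $R_T(u)\le\epsilon+U\norm{S_T}-w_I$, and $w_I>0$.

An epoch that uses all its $P_i$ blocks contains at least $4K/I$ blocks.
There are therefore at most $I/4$ such epochs.
Every other epoch, except possibly the last, has $y_i\ge3$.
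Hence $L\ge(3I/4-1)\ln4$, which implies
\begin{equation*}
I\le L+2,\qquad\ln(w_I/\epsilon)=L-I\ln2\ge L/3-1.
\end{equation*}
If $L\ge3\Lambda+3$, then $w_I\ge\epsilon e^\Lambda\ge UT$, and so $R_T(u)\le\epsilon$.
Otherwise, the first two bounds in \eqref{eq:few} hold.
For the third, $i\le K$ and $Kb\le2T$ give $bP_i\le10T/i$, so that $\sum_iB_i\le2\gamma\sqrt{10TI}$.
\end{proof}

\begin{theorem}[Reduction]\label{thm:reduction}
Let $\mathcal A$ be $\gamma$-tuned.
Then \algname-i needs at most $K-1$ poolings.
For every $U\ge0$ and $\norm u\le U$, it has $R_T(u)\le\epsilon+UT$ and
\begin{equation*}
R_T(u)\le\epsilon+\bigo{U\gamma\sqrt{T\Lambda}\br{1+\frac{\xi}{\ln(2+\xi)}}},
\end{equation*}
where $\xi=\sqrt{T\Lambda}/(\gamma K)$.
\end{theorem}
\begin{proof}
The pooling after round $T$ affects no decision and can be omitted.
By \eqref{eq:tuned}, the regret in epoch $i$ is at most $\ip{S^{(i)}}{u}-w_{i-1}(y_i/2-1/4)$, which implies \eqref{eq:epoch}.
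By \Cref{lemma:epochs}, it remains to bound $\norm{S_T}$ under \eqref{eq:few}.

The epoch did not stop before its last block, so $\norm{S^{(i)}}\le6B_i+b$.
Let $y=6+\sqrt\xi$.
If $y_i\le y$, then $\norm{S^{(i)}}\le2yB_i$.
If $y_i>y$, then $6B_i<\norm{S^{(i)}}/2$, and hence $\norm{S^{(i)}}\le2b$.
At most $L/\ln y$ epochs are of the second kind.
Therefore
\begin{equation*}
\norm{S_T}\le2y\sum_iB_i+\frac{2bL}{\ln y}\le\gamma\sqrt{T\Lambda}\br{36y+\frac{24\xi}{\ln y}}.
\end{equation*}
Finally, $\ln y\ge\frac12\ln(2+\xi)$ and $y=\mathcal O(1+\xi/\ln(2+\xi))$.
\end{proof}

\subsection{Betting in silence}
We turn to lower bounds.
A \emph{window} is a set of $m$ consecutive rounds, together with the communication steps that follow each of them.
The first lemma shows that the adversary can either waste many messages at no cost to itself, or find two large groups of agents that act alone.
Arguments of this kind come from distributed monitoring~\cite{cormode}.
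Put $\kappa=\lceil N/6\rceil/N\ge1/6$.

\begin{lemma}[Noisy and silent windows]\label{lemma:silence}
Fix a protocol, a history, a window that follows it, and a symmetric interval of allowed coins.
At least one of the following holds.
\begin{enumerate}[(a)]
\item There are coins with $\bar c_t=0$ throughout the window on which at least $N/8$ messages are sent.
\item There are disjoint sets $\mathcal V_1,\mathcal V_2$ of $\kappa N$ agents each with the following property.
If all other agents receive zero coins in the window, then the decisions of every agent in the window depend only on its own coins.
\end{enumerate}
We call the window \textbf{noisy} if (a) holds, and \textbf{silent} otherwise.
\end{lemma}
\begin{proof}
Call an agent \emph{talkative} if, for some sequence of its own coins, it would send a message in the window without having received one in the window.

Suppose that at least $N/4$ agents are talkative.
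Select $\lceil N/4\rceil\le N/2$ of them.
Give each one such a sequence, and give the opposite sequence to a separate unselected partner.
Give zeros to the rest.
Every selected agent sends or receives a message.
A message has two ends, so (a) holds.
Likewise, (a) holds if at least $N/4$ agents send or receive a message in the \emph{zero run}, where all coins in the window vanish.

Otherwise, let $\mathcal Q$ be the set of agents that are not talkative and that neither send nor receive in the zero run.
Then $|\mathcal Q|>N/2$.
Give arbitrary coins to $\mathcal Q$ and zeros to the rest.
We claim, by induction on the communication steps, that the messages are those of the zero run.
Indeed, an agent outside $\mathcal Q$ has the same view as in the zero run, so it sends the same messages, none of them to $\mathcal Q$.
An agent in $\mathcal Q$ has received nothing, so it sends nothing.
Since $|\mathcal Q|\ge2$, we have $\lfloor|\mathcal Q|/2\rfloor\ge|\mathcal Q|/3>N/6$.
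We can therefore choose $\mathcal V_1$ and $\mathcal V_2$ inside $\mathcal Q$.
\end{proof}

The next lemma is the main step for linear losses.
If the agents can win much on a drift without communicating, then they must lose on some input whose total drift is zero.
The proof differentiates with respect to the bias of a coin and then integrates, as in the fingerprinting lemma of~\cite{dwork}.

\begin{lemma}[Loop or drift]\label{lemma:loop}
Consider a safe protocol on linear losses, and a silent window of length $m$ that starts with wealth $w$.
For every $s\in(0,1]$, the adversary can play at least one of the following in the window.
\begin{itemize}
\item A \textbf{loop}: $S$ ends where it started, and the final wealth is less than $(1-s)w$.
\item A \textbf{drift}: $S$ increases by at least $m/12$, and the final wealth is at most $(6+4sm)w$.
\end{itemize}
\end{lemma}
\begin{proof}
Give the coins $a\in\{\pm1\}^m$ to every agent of $\mathcal V_1$, the coins $\tilde a\in\{\pm1\}^m$ to every agent of $\mathcal V_2$, and zeros to the rest.
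Number the rounds of the window $1,\dots,m$.
By \Cref{lemma:silence}, $\bar x_t=f_t(a)+\tilde f_t(\tilde a)$, where $f_t$ and $\tilde f_t$ depend only on the first $t-1$ coordinates.
The wealth changes by
\begin{equation*}
\Gamma(a,\tilde a)=\kappa\sum_{t=1}^m(a_t+\tilde a_t)\br{f_t(a)+\tilde f_t(\tilde a)}.
\end{equation*}
Assume that there is no loop.
Then $\Gamma\ge-sw$ whenever $\sum_t(a_t+\tilde a_t)=0$.

For $|\theta|<1$, let $\mathbb P_\theta$ be the law of $m$ independent signs with mean $\theta$.
Define the polynomials
\begin{equation*}
\phi(\theta)=\E_\theta\sum_tf_t,\qquad\tilde\phi(\theta)=\E_\theta\sum_t\tilde f_t.
\end{equation*}
Write $\hat a=\frac1m\sum_ta_t$.
Since $\frac{d}{d\theta}\ln\mathbb P_\theta(a)=\frac{m(\hat a-\theta)}{1-\theta^2}$,
\begin{equation}\label{eq:score}
\E_\theta\Big[(\hat a-\theta)\sum_tf_t(a)\Big]=\frac{1-\theta^2}{m}\,\phi'(\theta).
\end{equation}

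Draw $a\sim\mathbb P_\theta$, and let $\tilde a$ be a uniformly random rearrangement of $-a$.
The total drift is then zero.
The sign $a_t$ is independent of $f_t(a)$, and $\E[\tilde a_t\mid a]=-\hat a$.
By \eqref{eq:score},
\begin{equation*}
\E\sum_t(a_t+\tilde a_t)f_t(a)=-\frac{1-\theta^2}{m}\,\phi'(\theta).
\end{equation*}
The construction is symmetric: $\tilde a\sim\mathbb P_{-\theta}$, and given $\tilde a$, the sequence $a$ is a uniformly random rearrangement of $-\tilde a$.
The same identity thus holds for $\tilde f$, with $\tilde\phi'(-\theta)$ on the right.
From $\E\Gamma\ge-sw$ we obtain
\begin{equation*}
\kappa\br{\phi'(\theta)+\tilde\phi'(-\theta)}\le\frac{smw}{1-\theta^2}.
\end{equation*}
Integrating over $[-\frac12,\frac12]$ gives
\begin{equation}\label{eq:integrated}
\kappa(\phi+\tilde\phi)(\tfrac12)-\kappa(\phi+\tilde\phi)(-\tfrac12)\le smw\ln3 .
\end{equation}

Now draw $a$ and $\tilde a$ independently from $\mathbb P_{\pm1/2}$, and write $\E_\pm$ for the expectation.
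Then $\E_\pm\Gamma=\pm\kappa(\phi+\tilde\phi)(\pm\frac12)$.
The left side of \eqref{eq:integrated} is therefore $\E_+\Gamma+\E_-\Gamma$.
Safety gives $\E_-\Gamma\ge-w$, so
\begin{equation*}
\E_+[w+\Gamma]\le(2+sm\ln3)\,w .
\end{equation*}
Under $\E_+$, the sum $\sum_t(a_t+\tilde a_t)$ has mean $m$ and is at most $2m$.
It is thus at least $m/2$ with probability at least $1/3$.
Since $w+\Gamma\ge0$, some outcome in this event has $w+\Gamma\le3(2+sm\ln3)w$.
This outcome is a drift.
\end{proof}

With convex losses, safety is more demanding.
The losses may have kinks that no agent observes, and the protocol must keep enough wealth to pay for them.

\begin{lemma}[Safety pays for disagreement]\label{lemma:kinks}
Let a protocol be safe on convex losses, and run it on linear losses with coins in $[-\frac12,\frac12]$.
Then $\w_T\ge\sum_{t\le T}D_t$, where
\begin{equation*}
D_t:=\frac1{4N^2}\sum_{n,j}|x_{n,t}-x_{j,t}|.
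\end{equation*}
\end{lemma}
\begin{proof}
Let $[0,y]$ denote the segment between $0$ and $y$, for either sign of $y$.
For $\delta>0$, consider the convex $1$-Lipschitz losses
\begin{equation*}
l_{j,t}(x)=-c_{j,t}x+\tfrac12\max\{0,\ \dist(x,[0,x_{j,t}])-\delta\}.
\end{equation*}
Each vanishes at $0$ and agrees with the linear loss near $x_{j,t}$.
The protocol therefore has the same run on these losses.
Apply safety and let $\delta\to0$ to get
\begin{equation*}
\w_T\ge\sum_t\frac1{2N^2}\sum_{n,j}\dist(x_{n,t},[0,x_{j,t}]).
\end{equation*}
Finally, $\dist(x,[0,y])+\dist(y,[0,x])=|x-y|$ for all real $x$ and $y$.
\end{proof}

\subsection{Minimax network regret}
Let $V^{\text{cvx}}$ be the infimum, over $\epsilon$-safe protocols of cost at most $NK$, of the worst-case network regret over convex losses and $\norm u\le U$.
Define $V^{\text{lin}}$ in the same way for linear losses.
The protocols in these infima may know $U$.

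\begin{theorem}[Messages versus network regret]\label{thm:main}
Let $\mathcal G$ be any connected graph on $N\ge2$ nodes.
Let $T\ge16$ and $1\le K\le T$ be integers, and let $U\ge240\epsilon$.
Then
\begin{align}
V^{\text{cvx}}&\asymp U\min\Big\{T,\ T\sqrt{\Lambda/K}\Big\},\label{eq:cvx}\\
V^{\text{lin}}&\asymp U\min\Big\{T,\ \sqrt{T\Lambda}+\frac{T\Lambda}{K\ln(2+\xi)}\Big\},\label{eq:lin}
\end{align}
where $\xi=\sqrt{T\Lambda}/K$.
In each case, \algname-i attains the upper bound for all $U$ simultaneously.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
Run \algname-i with $\lceil K/2\rceil$ in place of $K$.
Its poolings cost at most $2(N-1)(\lceil K/2\rceil-1)\le NK$ messages.
\Cref{thm:reduction} with isolated OGD gives \eqref{eq:lin}.
For convex losses, use blocked OGD, which needs no further poolings and has $\gamma=\sqrt b\asymp\sqrt{T/K}$.
If $\Lambda\le K$, the quantity $\xi$ of \Cref{thm:reduction} is at most $\sqrt2$, and \eqref{eq:cvx} follows.
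If $\Lambda>K$, use the bound $\epsilon+UT$.

\emph{Setup for the lower bounds.}
Fix a safe protocol of cost at most $NK$.
If $K>T/32$ or $\Lambda>T$, both bounds follow from \Cref{cor:central}.
Otherwise, let
\begin{equation*}
m=\lfloor T/(32K)\rfloor\ge T/(64K).
\end{equation*}
Consider $16K$ consecutive windows of length $m$, which occupy at most the first $T/2$ rounds.
In a noisy window, the adversary plays the coins of \Cref{lemma:silence}(a).
These change neither $S$ nor the wealth.
On any run, at most $8K$ windows are noisy, so at least $8K$ are silent.
All coins not specified below are zero.

\emph{Lower bound for convex losses.}
Allow coins in $[-\frac12,\frac12]$, and define
\begin{equation*}
Y_t=\w_t-\tfrac12\sum_{s\le t}D_s .
\end{equation*}
By \Cref{lemma:kinks}, $0\le\w_T\le2Y_T$.

In each of the first $8K$ silent windows, draw two new fair signs $a$ and $\tilde a$.
Throughout the window, give the coin $a/8$ to $\mathcal V_1$ and the coin $\tilde a/8$ to $\mathcal V_2$.
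Condition on the history before the window, and fix a round $t$ in it.
Let $f_a$ and $\tilde f_{\tilde a}$ be the average decisions of the two groups, and put
\begin{equation*}
Z=f_+-f_-+\tilde f_+-\tilde f_- .
\end{equation*}
We have $\bar c_t=\kappa(a+\tilde a)/8$, and $\bar x_t-\kappa(f_a+\tilde f_{\tilde a})$ is constant.
Hence $\E[\bar c_t\bar x_t]=\kappa^2Z/16$.
On the other hand, $D_t\ge\frac{\kappa^2}2|f_a-\tilde f_{\tilde a}|$, and
\begin{equation*}
\E|f_a-\tilde f_{\tilde a}|\ge\tfrac14\br{|f_+-\tilde f_-|+|f_--\tilde f_+|}\ge Z/4 .
\end{equation*}
Thus $\E[\bar c_t\bar x_t-D_t/2]\le0$.
In all other rounds $\bar c_t=0$, so $Y$ does not increase.
We conclude that $\E\,\w_T\le2\E Y_T\le2\epsilon$.

The final sum $S_T$ is $\kappa m/8$ times a sum of $16K$ independent fair signs.
Let $\Lambda_1=\min\{\Lambda,K\}$, and choose an even $d\in[\sqrt{K\Lambda_1},2\sqrt{K\Lambda_1}]$.
By \Cref{lemma:walk}, $S_T\ge md/48$ with probability at least $\frac14e^{-\Lambda/2}$.
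By \eqref{eq:small}, some outcome in this event has $\w_T\le8\epsilon e^{\Lambda/2}\le U\sqrt T$.
Therefore $R^*\ge Umd/48-U\sqrt T$.
Since $U\sqrt T\le16R^*$ by \Cref{cor:central},
\begin{equation*}
17R^*\ge\frac{Umd}{48}\ge\frac{UT}{3072}\sqrt{\Lambda_1/K}.
\end{equation*}

\emph{Lower bound for linear losses.}
\Cref{cor:central} supplies the term $\sqrt{T\Lambda}$, and it settles the case $\xi<64$.
Assume that $\xi\ge64$.
Then $T/K\ge64\sqrt{T/\Lambda}\ge64$, so $m\ge2$ and $m^2\ge T/\Lambda$.

Fix an integer $1\le J\le\min\{4K,\Lambda\}$, and set
\begin{equation*}
s=\min\Big\{1,\frac{3J^2m^2}{2KT}\Big\},\qquad Q=6+4sm .
\end{equation*}
We claim that some coin sequence gives
\begin{equation}\label{eq:target}
S_T\ge Jm/12\qquad\text{and}\qquad\w_T\le\epsilon Q^J .
\end{equation}
In each silent window, play a loop or a drift as provided by \Cref{lemma:loop}.
If $J$ drifts occur, stop there, and \eqref{eq:target} holds.

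Otherwise, at least $4K$ loops occur.
The wealth cannot become negative, so $s<1$.
At the end of the windows, $S\ge0$ and the wealth is at most
\begin{equation*}
\epsilon Q^{J-1}e^{-4Ks}=\epsilon Q^{J-1}e^{-6J^2m^2/T}.
\end{equation*}
At least $T/2$ rounds remain.
Apply \Cref{lemma:walk} to an even number $p\ge T/3$ of them, with an even $d\in[Jm/2,Jm]$.
This is allowed because $2\le Jm\le T/8$.
The wealth grows by a factor of at most $4e^{6J^2m^2/T}$.
As $Q\ge4$, we again obtain \eqref{eq:target}.

It remains to choose $J$.
From $s\le1$, $J\le\Lambda$ and $m\le T/(32K)$, we get
\begin{equation}\label{eq:Q}
Q\le10m\qquad\text{and}\qquad Q\le6+\xi^4\le(2+\xi)^4 .
\end{equation}
Let $\lambda=\ln\frac{Um}{24\epsilon}\le\Lambda$.
Using $U\ge240\epsilon$ and $\Lambda\ge8$,
\begin{equation*}
e^{2\lambda}\ge\frac{10U}{24\epsilon}\cdot\frac T\Lambda\ge\frac{e^\Lambda}{3\Lambda}\ge e^{\Lambda/3},
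\end{equation*}
so $\lambda\ge\Lambda/6$.
Take
\begin{equation*}
J=\min\Big\{4K,\ \max\Big\{1,\Big\lfloor\frac{\lambda}{4\ln(2+\xi)}\Big\rfloor\Big\}\Big\}.
\end{equation*}
Then $Q^J\le e^\lambda$, by the first bound in \eqref{eq:Q} if $J=1$ and by the second if $J>1$.
The wealth in \eqref{eq:target} is thus at most $Um/24$, and \eqref{eq:duality} gives
\begin{equation*}
R^*\ge\frac{UJm}{24}\ge\frac{UT}{1536K}\min\Big\{4K,\frac{\Lambda}{48\ln(2+\xi)}\Big\}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
Isolated OGD is $1$-tuned and sends nothing.
By \eqref{eq:lin}, no reduction that applies to every tuned method can improve \Cref{thm:reduction} at $\gamma=1$ by more than a constant factor, for any $K$.
\end{remark}

\begin{remark}
The theorem is not asymptotic, so $\epsilon$ may depend on $T$.
Suppose that a protocol only guarantees regret $\mathcal O(\sqrt T+\norm u\sqrt{T\ln(e+T\norm u)})$ for all $u$.
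Taking $\epsilon\asymp\sqrt T$ and $U=240\epsilon$ shows that it still needs $\Omega(NT)$ messages on convex losses and $\Omega(N\sqrt{T\ln T})$ on linear losses.
\end{remark}

\subsection{Local regret under uneven load}
When every loss is $1$-Lipschitz, the optimal parameter-free local regret needs no communication~\cite{deco}.
We now assume only that
\begin{equation}\label{eq:uneven}
\sum_n\norm{v_{n,t}}\le1,\qquad\text{where }v_{n,t}:=c_{n,t}/N .
\end{equation}
This includes the case where an adversary activates one agent per round, as in~\cite{ccm,hoeven}.
The tuned method may use any source of information, such as free observation of the subgradients of nearby agents.
By convexity,
\begin{equation}\label{eq:local-linear}
R_T^{\text{local}}(u)\le\ip{S_T}{u}-\sum_{t,n}\ip{v_{n,t}}{x_{n,t}},
\end{equation}
with equality for linear losses.
An agent can now reinvest its own winnings without consulting the others, and this makes pooling much less urgent.

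\begin{theorem}[Reduction for local regret]\label{thm:local-upper}
Assume \eqref{eq:uneven}, and let $\mathcal A$ be $\gamma$-tuned for local regret on linear losses.
If $b\ge N$, run \algname-ii with $\zeta=\frac12\sqrt{N/b}$.
If $b<N$, run \algname-i.
Then, for all convex losses, all $U$ and all $\norm u\le U$, the local regret is at most
\begin{equation*}
\epsilon+\bigo{U\gamma\sqrt{T\Lambda}+U\Lambda\sqrt{\frac{NT}K}\,\ln\Big(2+\frac K\Lambda\Big)}.
\end{equation*}
\end{theorem}
\begin{proof}
By \eqref{eq:local-linear}, it suffices to treat linear losses.
If $b<N$, the proof of \Cref{thm:reduction} gives $\norm{S_T}\le6\sum_iB_i+Ib$.
Since $b\le\sqrt{Nb}$, the claim follows from \Cref{lemma:epochs}.

Let $b\ge N$.
By \Cref{lemma:cosh}, the side bets in one block of epoch $i$ gain at least
\begin{equation*}
\frac{w_{i-1}}{4P_i}\Big(\frac1N\sum_nF(\Delta_n,\tau_n)-1\Big).
\end{equation*}
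The epoch has at most $P_i$ blocks, and $F>0$.
Its side bets thus gain at least $w_{i-1}(\frac{H_i}{4P_i}-\frac14)$, where $H_i$ refers to its last block.
Together with \eqref{eq:tuned}, this gives \eqref{eq:epoch}.
It remains to bound $\norm{S_T}$ under \eqref{eq:few}.

In the last block of epoch $i$, we have $\sum_n\tau_n\le b$.
Jensen's inequality yields
\begin{equation*}
H_i\ge\frac12\exp\Big(\frac\zeta N\sum_n\norm{\Delta_n}-\frac38\Big)\ge\frac13\exp\Big(\frac{\sum_n\norm{\Delta_n}}{2\sqrt{Nb}}\Big).
\end{equation*}
Since $H_i\le2P_iy_i$ and $P_i\le5K/i$,
\begin{align*}
\norm{S^{(i)}}&\le6B_i+\sum_n\norm{\Delta_n}\\
&\le6B_i+2\sqrt{Nb}\,\Big(\ln\frac{30K}i+\ln(1+y_i)\Big).
\end{align*}
We have $I!\ge(I/e)^I$, and $x\ln(1+c/x)$ increases in $x$ for $c>0$.
Hence
\begin{equation*}
\sum_{i\le I}\ln\frac{30K}i\le I\ln\Big(1+\frac{82K}I\Big)\le8\Lambda\ln\Big(1+\frac{11K}\Lambda\Big).
\end{equation*}
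Summing over the epochs and using \eqref{eq:few} completes the proof.
\end{proof}

For the lower bound, let $N=2^{\nu-1}$ with $\nu\ge2$.
Identify the agents with the vectors of odd weight in $\mathbb F_2^\nu$.
In the \textbf{parity network}, agents $n$ and $j$ observe each other's past subgradients for free when $n\cdot j=0$.
As in~\cite{ccm}, these observations are not relayed.
Graphs of this type are a known source of gaps between rank bounds and the semidefinite bound of Lov\'asz~\cite{lovasz,peeters}.

\begin{theorem}[Pooling is necessary for local regret]\label{thm:local-lower}
On the parity network under \eqref{eq:uneven}, the following hold.
\begin{enumerate}[(a)]
\item There is a $(2N)^{1/4}$-tuned method that never pools.
\item Suppose that the only further communication takes place at $K\ge0$ times fixed in advance, when the agents may share everything they know.
If $U\ge240\epsilon$ and $T\ge\max\{16,\,2N(K+\lceil\Lambda\rceil)\}$, then every deterministic algorithm with $R_T^{\text{local}}(0)\le\epsilon$ on all linear losses has
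\begin{equation*}
R^*=\Omega\br{\frac{U\Lambda}{\ln(2N)}\sqrt{\frac{NT}{K+\Lambda}}}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The matrix $E_{nj}=(-1)^{n\cdot j}$ is a principal submatrix of a Hadamard matrix of order $2N$, so its norm is at most $\sqrt{2N}$.
Thus
\begin{equation*}
M:=\mathbf 1\mathbf 1^\top+E+\sqrt{2N}\,\mathrm{Id}\succeq\mathbf 1\mathbf 1^\top .
\end{equation*}
The entries of $M$ lie in $[0,\sqrt{2N}]$, and $M_{nj}=0$ unless $j=n$ or $n\cdot j=0$.
Agent $n$ can therefore play $x_{n,t}=\eta\sum_jM_{nj}C_{j,t-1}$, where $C_{j,t}=\sum_{s\le t}v_{j,s}$.
Let $\Phi_t=\sum_{n,j}M_{nj}\ip{C_{n,t}}{C_{j,t}}\ge\norm{S_t}^2$.
By \eqref{eq:uneven},
\begin{equation*}
\Phi_t-\Phi_{t-1}\le\frac2\eta\sum_n\ip{v_{n,t}}{x_{n,t}}+\sqrt{2N}.
\end{equation*}
Summing over $t$ gives \eqref{eq:quadratic} with $\gamma^2=\sqrt{2N}$.

(b) Let $K'=K+\lceil\Lambda\rceil$.
Let $p$ be the largest odd integer not exceeding $T/(2NK')$, so that $p\ge T/(6NK')$.
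Among $2K'$ disjoint windows of length $Np$, at least $K'$ contain no communication.
We use
\begin{equation*}
J=\max\Big\{1,\Big\lfloor\frac{\Lambda}{2\ln(2N)}\Big\rfloor\Big\}\le K'
\end{equation*}
of these, and set all other coins to zero.

In each window used, draw a new uniform $z\in\mathbb F_2^\nu$.
Activate the agents in turn, each for $p$ rounds.
Independently given $z$, draw the $p$ values $v_{n,t}\in\{\pm1\}$ of agent $n$ uniformly among the sequences whose majority sign is $(-1)^{n\cdot z}$.

The map $z\mapsto z+n$ flips $n\cdot z$ and fixes $j\cdot z$ for every neighbor $j$ of $n$.
The signs of agent $n$ are therefore independent and fair, and they are independent of the signs of its neighbors and of the earlier windows.
Each of its bets has expected gain zero.
The wealth $\epsilon+\sum_{t,n}v_{n,t}x_{n,t}$ thus has mean $\epsilon$, and it is nonnegative by safety.

Condition on $z=0$ in all $J$ windows, an event of probability $(2N)^{-J}$.
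The conditional mean of the wealth is at most $\epsilon(2N)^J$.
In each window, the sum of each agent is now distributed as the absolute value of a sum of $p$ fair signs.
Its mean is at least $\sqrt{p/2}$ by Khintchine's inequality~\cite{szarek}.
With $X=JN\sqrt{p/2}$, we obtain
\begin{equation*}
R^*\ge UX-\epsilon(2N)^J .
\end{equation*}
If $J=1$, the last term is at most $UX/2$.
Otherwise, it is at most $\epsilon e^{\Lambda/2}\le\frac{16}{15}R^*$, by \eqref{eq:small} and \Cref{cor:central}.
In both cases $R^*\ge UX/3$.
Finally, $X\ge J\sqrt{NT/(12K')}$ and $J\ge\Lambda/(4\ln(2N))$.
\end{proof}

\begin{remark}
On the parity network, with at most $\Lambda$ poolings, the parameter-free regret exceeds the tuned regret by a factor $\Omega(N^{1/4}\sqrt\Lambda/\ln N)$.
For large $N$, the number of poolings needed for regret $\mathcal O(U\gamma\sqrt{T\Lambda})$, with $\gamma=(2N)^{1/4}$, is $\Lambda N/\gamma^2$ up to a factor $\mathcal O(\ln^2N)$ in either direction.
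\end{remark}

\section{Operational Details}\label{sec:operational}
To pool, the agents add their sums along a spanning tree toward a root, and the root sends the result back.
Each message holds one vector, plus one scalar in variant (ii).
All agents then compute the same $w_i$ and take the same decision to restart.
The number $\gamma$ is the constant in the guarantee of $\mathcal A$, and it does not involve the comparator.
For the two methods of \Cref{lemma:examples}, it does not involve the graph either.

The horizon can be removed by doubling.
In phase $j\ge0$, run the algorithm for $2^j$ rounds with endowment $\epsilon2^{-j-1}$.
For linear losses, use $\lceil\sqrt{(j+1)2^j}\,\rceil$ as the value of $K$ in that phase.
Summing \Cref{thm:reduction} over the phases gives regret $\epsilon+\mathcal O(U\sqrt{T\ln T})$ for all $T\ge2$ and $U\le\epsilon T$, with $\mathcal O(N\sqrt{T\ln T})$ messages.

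\section{Conclusion}\label{sec:conclusion}
We determined the trade-off between messages and parameter-free network regret on every connected graph.
A tuned network can fix the size of its bets in advance.
A parameter-free network must set that size from its wealth, which no single agent observes.
The lower bounds measure the communication needed to learn the wealth, and the reduction shows that nothing more is required.

Several questions remain open.
Our lower bounds concern deterministic protocols, and we do not know the trade-off for randomized protocols that may fail with small probability.
The bound \eqref{eq:cvx} assumes subgradient feedback, and it may change if agents see their entire loss functions.
\Cref{thm:local-lower} covers fixed schedules only and leaves a logarithmic gap.
Finally, our results identify the best that any protocol can do, and they do not decide the conjecture of~\cite{deco} for the DECO updates themselves.

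\end{document}
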